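# Bregman Cross-Entropy Characterizes Convergent Yarowsky Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping algorithms of the Yarowsky type alternate between estimating a label distribution for each feature and relabeling each instance by combining the distributions of its features. (Haffari and Sarkar 2007) proved that two combination rules, the sum and the product, minimize a cross-entropy derived from a Bregman distance, and proposed such cross-entropies as a general framework for bootstrapping. In this paper we prove a converse. Let the score of a label be any symmetric, continuous, strictly increasing function of the probabilities that three or more features give to that label. Then either the algorithm minimizes a Bregman cross-entropy, whose generator is essentially unique, or there is a data set on which it alternates between two labelings forever. We also prove that termination is equivalent to Bregman minimization for a class of smooth rules in which a score may depend on the probabilities of all labels.

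## 1 Introduction

This paper asks which bootstrapping algorithms for semi-supervised learning are guaranteed to converge. The algorithm of (Yarowsky 1995) starts from some labeled seeds, estimates how well each feature predicts each label, relabels the data with these estimates, and repeats. Its theory has been developed one variant at a time. (Abney 2004) proposed objective functions for several variants. (Haffari and Sarkar 2007) corrected the analysis of DL-1, which adds the predictions of the features, and introduced DL-2, which multiplies them. (Whitney and Sarkar 2012) gave a further variant based on graph propagation.

The objective functions of DL-1 and DL-2 are both built from a Bregman cross-entropy, and Haffari and Sarkar hoped that this construction would serve for bootstrapping in general. That leaves two questions. Are there rules that need a different kind of objective function? Are there rules that converge for some other reason?

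We show that for two broad classes of rules the answer to both questions is no: *the algorithm terminates on every data set if and only if it is alternating minimization of a Bregman cross-entropy.* For any other rule in these classes, there is a data set on which no function whatever decreases each time the labeling changes.

Section 2 gives the definitions and the easy direction. Section 3 proves the converse for rules that score each label separately, assuming only symmetry, continuity and strict monotonicity (Theorem 6). One consequence is that adding the DL-1 and DL-2 scores gives an algorithm that can cycle, although each score alone gives one that terminates. Section 4 proves the converse for smooth rules that couple the labels (Theorem 9).

Earlier characterizations of Bregman distances start from a loss function. (Savage 1971) and (Banerjee et al. 2005a) show, under regularity conditions, that a loss which is always minimized by the mean is of Bregman type. We are given no loss, and must construct one from termination alone. The rules we arrive at correspond to the quasi-arithmetic pools that (Neyman and Roughgarden 2021) associate with proper scoring rules and characterize by axioms.

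The closest converse theorems are in game theory. (Kukushkin 2007) proves that additive aggregation is necessary to guarantee equilibria in generalized congestion games, and (Gopalakrishnan et al. 2014) prove that potentials are necessary in cost sharing games. Our setting needs a different argument. A counterexample cannot choose local payoffs, because the parameters must be the label frequencies that the algorithm itself produces. Moreover, with two labels the relabeling map is monotone on full labelings, so a fixed point always exists.

## 2 The Modified Yarowsky Algorithm

A *data set* has labels $1,\dots,L$ with $L\ge2$, and a finite set $X$ of instances. Some instances are *seeds* with fixed labels, and the others are initially unlabeled. Each instance $x$ has a set $F_x$ of $m$ features. We write $X_f$ for the instances having feature $f$. Among these, $\Lambda_f$ are labeled, $\Lambda_{fj}$ have label $j$, and $V_f$ are unlabeled. For a fixed $\epsilon\ge0$ the parameters are

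$$\theta_{fj}=\frac{|\Lambda_{fj}|+\frac1L|V_f|+\epsilon}{|X_f|+L\epsilon}. \tag{1}$$

For $\epsilon=0$ this is the DL-1 update. In that case we consider only data sets in which every feature occurs in a seed of every label. Thus $\theta_f$ always lies in the set $\Delta$ of distributions with positive entries. All our statements about termination also hold for the smoothed precision

$$\theta_{fj}=\frac{|\Lambda_{fj}|+\epsilon}{|\Lambda_f|+L\epsilon}, \tag{2}$$

and we point out the two places where the proofs differ.

A *prediction rule* is a function $s:\Delta^m\to\mathbb R^L$ that is symmetric in its $m$ arguments. An element of $\Delta^m$ is a *profile*, and the labels $j$ that maximize $s_j$ are its *winners*. The profile of an instance $x$ is $(\theta_f)_{f\in F_x}$.

---

**Algorithm 1** The modified Yarowsky algorithm with prediction rule $s$

1: **repeat**
2: $\quad$ compute every $\theta_f$ from the current labels
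3: $\quad$ **for** each instance $x$ that is not a seed **do**
4: $\qquad$ **if** $x$ is unlabeled and all $L$ labels win **then** leave $x$ unlabeled
5: $\qquad$ **else** give $x$ its smallest winning label
6: $\quad$ **end for**
7: **until** no label has changed

---

For positive scores and $\pi_x(j)\propto s_j$, line 4 is the threshold $1/L$ of (Abney 2004). No tie between winners ever occurs in our counterexamples, so they do not depend on how ties are broken.

### 2.1 The Objective Function

Let $e_j$ be the point mass on label $j$, let $e_{jk}=e_j-e_k$, and let $\mathbf 1$ be the all-ones vector. Put $\phi_x=e_j$ if $x$ has label $j$, and $\phi_x=\mathbf 1/L$ if $x$ is unlabeled. For a differentiable convex function $\Psi$ on $\Delta$, define

$$H_\Psi(p\parallel q)=-\Psi(q)-\nabla\Psi(q)\cdot(p-q),$$

$$K_\Psi(\phi,\theta)=\sum_{x\in X}\sum_{f\in F_x}H_\Psi(\phi_x\parallel\theta_f)+L\epsilon\sum_fH_\Psi(\mathbf 1/L\parallel\theta_f). \tag{3}$$

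When $\Psi(p)=\sum_j\psi(p_j)$, the function $H_\Psi$ is the $\psi$-cross-entropy of (Haffari and Sarkar 2007).

We call $s$ a *Bregman rule* for $\Psi$ if the winners of every profile $(\theta_1,\dots,\theta_m)$ are exactly the labels $j$ that minimize $\sum_iH_\Psi(e_j\parallel\theta_i)$. The sum rule has $\psi(t)=t^2$, and the product rule has $\psi(t)=t\log t$. The next lemma is the argument of Haffari and Sarkar for these two cases, which is also the argument for Bregman clustering in (Banerjee et al. 2005b).

**Lemma 1** *With a Bregman rule, Algorithm 1 terminates on every data set. Under (1), neither the parameter step nor the labeling step increases $K_\Psi$.*

**Proof** Let $\bar\theta_f$ be the value given by (1). Since $H_\Psi$ is affine in its first argument, the terms of (3) that involve $f$ sum to $(|X_f|+L\epsilon)H_\Psi(\bar\theta_f\parallel\theta_f)$. By convexity this is minimized at $\theta_f=\bar\theta_f$. For fixed $\theta$, a winner minimizes the terms that involve $x$ over all distributions $\phi_x$. So neither step increases $K_\Psi$.

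There are finitely many labelings, and the labeled set only grows. Hence $K_\Psi$ and the labeled set are eventually constant. From then on, the old label of each relabeled instance is a winner, so every change lowers the index of a label. This can happen only finitely often.

Under (2), wait until the labeled set stops growing and delete the unlabeled instances. Updates (1) and (2) then agree. ∎

### 2.2 Data Sets with Cycles

We build all counterexamples in the same way. A *design* of period $T$ consists of:

- finitely many features $f$, each with a size $n_f>0$ and a $T$-periodic sequence $\theta_f(t)\in\Delta$, $t\in\mathbb Z$;
- finitely many instance types $x$, each with a weight $\mu_x>0$ and $m$ positions, filled by distinct features or by constants from $\Delta$.

Write $x\ni f$ if type $x$ contains $f$, and put $\mu_f=\sum_{x\ni f}\mu_x$. We require four conditions.

**(D1)** At each time $t$ the profile of each type $x$ has a unique winner, denoted $y_x(t+1)$.

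**(D2)** For each $f$, the vector $n_f\theta_f(t)-\sum_{x\ni f}\mu_xe_{y_x(t)}$ does not depend on $t$.

**(D3)** For each $f$, we have $\mu_f\le\frac12n_f\min_j\theta_{fj}(0)$.

**(D4)** For each $f$ and $j$, there are constants $q_2,\dots,q_m$ such that $j$ is the unique winner of $(\theta_f(t),q_2,\dots,q_m)$ for all $t$.

**Lemma 2** *Suppose a continuous rule has a design of period $T$ in which some sequence $y_x$ is not constant. Then on some data set Algorithm 1 never terminates, and its labelings are $T$-periodic from the first iteration on.*

**Proof** Define

$$c_f=n_f\theta_f(0)-\mu_f\mathbf 1,\qquad c'_f=n_f\theta_f(0)-\sum_{x\ni f}\mu_xe_{y_x(0)}-c_f.$$

Under (2), take $c_f=\frac12n_f\theta_f(0)$ instead. In both cases (D3) gives $c_f>0$ and $c'_f\ge0$. For a large integer $N$, create

- $\lfloor N\mu_x\rfloor$ unlabeled instances of each type $x$;
- $\lfloor Nc'_{fj}\rfloor$ unlabeled instances of the form given by (D4) for $f$ and $j$;
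- $\lfloor Nc_{fj}\rfloor$ seeds with feature $f$ and label $j$.

Replace each constant $q$ in each unlabeled instance by a new feature, which also occurs in $\lfloor Nq_j\rfloor$ new seeds of each label $j$. Complete all seeds with the same $m-1$ additional features, which occur nowhere else.

Let $N\to\infty$. The parameter of a feature that replaces $q$ tends to $q$, whatever the labels are. Initially $f$ has unlabeled weight $L\mu_f$ under (1), so its parameter tends to $(c_f+\mu_f\mathbf 1)/n_f=\theta_f(0)$. Under (2) it tends to the normalization of $c_f$, which is again $\theta_f(0)$.

If the instances of each type $x$ have label $y_x(t)$, and those from (D4) have their label $j$, then the parameter of $f$ tends to $\theta_f(t)$ by (D2). Only finitely many limiting profiles occur, and each has a unique winner. So for one sufficiently large $N$, induction shows that these are the labels at every time $t\ge1$. Each labeling determines the next, so termination would make every $y_x$ constant. ∎

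## 3 Label-wise Yarowsky Algorithms

In this section $m\ge3$, and the rule has the form

$$s_j(\theta_1,\dots,\theta_m)=A(\theta_{1j},\dots,\theta_{mj}), \tag{4}$$

where $A:(0,1)^m\to\mathbb R$ is symmetric, continuous and strictly increasing in each argument. One function $A$ defines the algorithm for every number of labels. We show that if it never enters a *2-cycle*, in which two different labelings alternate forever, then it is a Bregman rule.

The idea is that a small change in one feature can outweigh opposite changes in others, which defines exchange rates between such changes. Inconsistent rates yield a 2-cycle. Consistent rates define a notion of length, from which we recover $\psi'$.

### 3.1 Cycles of Period Two

We follow only the probabilities of labels 1 and 2. A *point* is an element of

$$\Omega=\{(a,b):a,b>0,\ a+b<1\}.$$

A *line* consists of the points with a given value of $a+b$, ordered by $a$. Its *midpoint* has $a=b$. A *segment* $I=[I^-,I^+]$ is a nondegenerate closed interval in a line, and $|I|$ is its length in the coordinate $a$. A segment is *around* $p$ if $p$ lies in its interior. For points $p_i=(a_i,b_i)$, define the margin

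$$\Phi(p_1,\dots,p_m)=A(a_1,\dots,a_m)-A(b_1,\dots,b_m).$$

It is continuous, and it increases strictly when any one point moves up its line. A tuple with margin zero is a *tie*.

A *lever* is a pair of tuples $P,P'\in\Omega^m$ such that $\Phi(P)>0>\Phi(P')$ and, for each $i$, the points $P_i$ and $P'_i$ lie on the same line. If $P_i>P'_i$, the segment $[P'_i,P_i]$ is a *driver* of the lever. If $P_i<P'_i$, the segment $[P_i,P'_i]$ is a *load*. Thus the winner follows the drivers and moves against the loads. Drivers and loads are counted with multiplicity.

**Lemma 3** *For every compact $\Omega_0\subset\Omega$ there is $C>0$ with the following properties. Consider a finite nonempty set of levers whose points lie in $\Omega_0$ and whose drivers and loads satisfy $C|I|\le1$.*

*(i) Give the levers positive weights, and let $r_I$ and $d_I$ be the total weights with which $I$ occurs as a load and as a driver. If $r_I\ge(1+C|I|)d_I$ for every $I$, then some data set has a 2-cycle.*

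*(ii) If no data set has a 2-cycle, there are numbers $\ell(I)\ge0$ such that each lever in the set satisfies*

$$\sum_{\text{loads }I}\ell(I)<\sum_{\text{drivers }I}(1+C|I|)\,\ell(I). \tag{5}$$

**Proof** Choose $L\ge3$ so that $1/(L-2)$ is smaller than every coordinate of every point of $\Omega_0$. Extend each point to a distribution by dividing the remaining mass equally among labels $3,\dots,L$. These labels never win in a profile of such distributions. Let $\gamma>0$ be a lower bound on all their entries, and put $C=6/\gamma$.

(i) For each segment $I$ that occurs, each position $i$ and each $\sigma\in\{0,1\}$, create a feature $(I,i,\sigma)$. Its value is $I^+$ when $t\equiv\sigma\pmod2$ and $I^-$ otherwise. Its size is $n=(r_I-d_I)/|I|>0$.

For each lever, each of the $m$ cyclic shifts of its positions, and each $\sigma$, create a type with the weight of the lever. Fill position $i$ with $(I,i,\sigma)$ if it holds a driver $I$, with $(I,i,1-\sigma)$ if it holds a load $I$, and with its constant point otherwise. The type sees $P$ when $t\equiv\sigma$ and $P'$ otherwise, so (D1) holds.

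Labels lag one step behind parameters. Hence the feature $(I,i,\sigma)$ belongs to types of total weight $r_I$ that have label 1 when its value is $I^+$ and label 2 when its value is $I^-$. It also belongs to types of total weight $d_I$ that do the opposite. Its label counts therefore change by $(r_I-d_I)e_{12}=n|I|e_{12}$, which is (D2). Next,

$$\frac{r_I-d_I}{r_I+d_I}\ge\frac{C|I|}{2+C|I|}\ge\frac{2|I|}{\gamma},$$

so $r_I+d_I\le n\gamma/2$, which gives (D3). For (D4), take all the constants close to $e_j$. After reordering, every argument of $s_j$ then exceeds the corresponding argument of any other score. Now apply Lemma 2.

(ii) By the minimax theorem, for every real matrix $M$ either $M\mu\ge0$ for some nonzero $\mu\ge0$, or $\ell^\top M$ has only negative entries for some $\ell\ge0$. Apply this to the matrix that sends lever weights to the vector $(r_I-(1+C|I|)d_I)_I$. Part (i), applied to the levers of positive weight, excludes the first case. The second case is (5). ∎

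As an illustration, let $A$ be the median of three numbers. Lemma 3 still applies, since its proof needs $A$ to increase strictly only when all arguments increase. Take short segments $I_1,\dots,I_5$ centered at the midpoints $(c_k,c_k)$, where $\frac12>c_1>\dots>c_5>0$. For $k=2,3,4$ there is a lever with driver $I_k$ and loads $I_{k-1},I_{k+1}$. With weights $2,3,2$, the pairs $(r_I,d_I)$ are

$$(2,0),\quad(3,2),\quad(4,3),\quad(3,2),\quad(2,0).$$

So the median rule has a 2-cycle.

### 3.2 Analysis of Label-wise Algorithms

Two segments $I,J$ are *matched* if, for some $p_3,\dots,p_m$, both $(I^-,J^+,p_3,\dots,p_m)$ and $(I^+,J^-,p_3,\dots,p_m)$ are ties. By continuity and strict monotonicity, the equation $\Phi(p,h(p),p_3,\dots,p_m)=0$ then defines a decreasing homeomorphism $h:I\to J$. Each subsegment of $I$ is matched to its image.

Two segments are *equivalent* if they are joined by a finite chain of matched segments. The composition of the homeomorphisms along the chain is its *transport*.

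Fix a midpoint $o$, and write $\bar p=(b,a)$ for $p=(a,b)$. By symmetry, $(p,o,\bar p,o,\dots,o)$ is a tie. If its first entry is moved slightly, the intermediate value theorem lets us restore the tie by moving the second entry slightly. So a segment around $p$ is matched to a segment around $o$, with $p$ sent to $o$. Composing two such matchings gives:

**(T)** *For any points $p$ and $q$, some chain transports a segment around $p$ to a segment around $q$, and sends $p$ to $q$.*

The next lemma is the main step. Each use of (5) loses a factor $1+C|I|$. We bound the total loss along an arbitrarily long chain by summing the lengths of disjoint intervals, as in Denjoy's argument for circle maps.

**Lemma 4** *If no data set has a 2-cycle, then no segment is equivalent to a proper subsegment of itself.*

**Proof** Suppose a chain of $k$ matchings has transport $h:I\to h(I)\subsetneq I$. Choose a segment $J\subset I\setminus h(I)$ and a point $q$ in its interior. Following the chain repeatedly gives matched segments $J_0=J,J_1,J_2,\dots$ with $J_{nk}=h^n(J)$. Since $h$ is injective, the segments $h^n(J)$ are pairwise disjoint. Hence, for each $0\le i<k$, the segments $J_{nk+i}$ are pairwise disjoint and lie on one line. Therefore

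$$\sum_{t\ge0}|J_t|\le k. \tag{6}$$

Let $p\in I$ be a limit point of the sequence $h^n(q)$, and fix a second chain, from $q$ to $p$, by (T). Let $\Omega_0$ be a compact set containing all segments and auxiliary points of both chains, as well as neighborhoods of $p$, $\bar p$ and $o$. Take $C$ from Lemma 3, and call a segment *short* if its length is at most $1/(10C)$.

By (6), all but finitely many $J_t$ are short. Shrink $J$ around $q$ so that all $J_t$ are short, and so that $J$ can be carried along the second chain through short segments. Its last image $U$ is a segment around $p$. Each $J_t$ is now joined to $U$ by a chain of short segments of total length at most $B$, where $B$ does not depend on $t$.

Write $S\succ_cS'$ if $\ell(S)>c\,\ell(S')$ follows from $\ell\ge0$ and the inequalities (5) of finitely many levers in $\Omega_0$ with short drivers and loads. These relations compose by multiplying their constants. By Lemma 3(ii), $S\succ_cS$ is impossible for $c\ge1$. We derive such a relation in two steps.

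*Transport has bounded loss.* If $S$ and $S'$ are matched, then $S$ and any segment in the interior of $S'$ are the driver and the load of a lever, by strict monotonicity. Fix a segment $U_0$ around $p$ in the interior of $U$. Follow the chain from $J_t$ to $U$, shrinking the segment slightly at each step. Before the last step, keep the pullback of $U_0$ in its interior, and at the last step take $U_0$ itself. Multiplying the inequalities gives

$$J_t\succ_cU_0\quad\text{for all }t,\qquad c=e^{-CB}. \tag{7}$$

*Shrinking has unbounded gain.* Suppose $U_n\subset U_0$ is a segment around $p$. Moving the first entry of the tie $(p,o,\bar p,o,\dots,o)$ to $U_n^+$ makes the margin positive, and moving it to $U_n^-$ makes it negative. By continuity there is a lever with driver $U_n$ and two short loads, $S$ around $o$ and $S'$ around $\bar p$.

The same argument applies to the second and third entries. It gives a segment $U_{n+1}\subset U_n$ around $p$ such that every segment $R\subset U_{n+1}$ is the load of a lever with driver $S$, and of another with driver $S'$. These three levers give

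$$1.1\,\ell(U_n)>\ell(S)+\ell(S')>\frac{2}{1.1}\,\ell(R).$$

Thus $U_n\succ_{3/2}R$ for every segment $R\subset U_{n+1}$.

Choose $n\ge1$ with $c(3/2)^n\ge1$. By (6) and the choice of $p$, some $J_t$ lies in $U_n$. Then $U_0\succ_{(3/2)^n}J_t$, which together with (7) is a contradiction. ∎

We now measure segments by counting copies of a small unit, as in the construction of Haar measure and in the theory of additive utility (Debreu 1960).

**Lemma 5** *If no data set has a 2-cycle, there is a positive function $\nu$ on segments that is additive under subdivision, is equal on equivalent segments, and tends to zero when a segment shrinks to a point.*

**Proof** Let $N_J(I)$ be the supremum of the number of subsegments of $I$ that have disjoint interiors and are equivalent to $J$. It is monotone in $I$ and equal on equivalent segments. If $I$ is cut into $I_1$ and $I_2$, then

$$N_J(I_1)+N_J(I_2)\le N_J(I)\le N_J(I_1)+N_J(I_2)+1. \tag{8}$$

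Let $I$ and $I'$ be any segments. By (T) and compactness, $I$ can be cut into a finite number $k(I,I')$ of pieces, each equivalent to a proper subsegment of $I'$. For $I'=J$, Lemma 4 shows that no piece contains a segment equivalent to $J$. Hence $N_J(I)$ is finite by (8). For general $I'$ we obtain

$$N_J(I)\le k(I,I')\,\big(N_J(I')+1\big). \tag{9}$$

Given a segment $I$, a point $p$ and an integer $M$, choose $M$ disjoint subsegments of $I$. By (T), each contains a segment equivalent to any sufficiently small segment $J$ around $p$. So $N_J(I)\ge M$ for all such $J$.

Fix a segment $I_0$, and let the segments $J_n$ around $o$ shrink to $o$. Then $N_{J_n}(I)\to\infty$ for every $I$. By (9), the ratios $N_{J_n}(I)/N_{J_n}(I_0)$ are eventually bounded above and bounded away from zero. Let $\nu(I)$ be their limit along a fixed free ultrafilter. It is positive and equal on equivalent segments, and it is additive by (8). Finally, $I_0$ contains $M$ disjoint copies of every sufficiently small segment $J$ around a given point, so $\nu(J)\le1/M$. ∎

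**Theorem 6** *Let $m\ge3$, and let $A$ be symmetric, continuous and strictly increasing in each argument. For the rule (4), the following are equivalent.*

*(a) Algorithm 1 terminates on every data set, with any number of labels.*

*(b) No data set has a 2-cycle.*

*(c) There is a continuous, strictly increasing $g:(0,1)\to\mathbb R$ such that $A(a)-A(b)$ has the same sign as $\sum_i\big(g(a_i)-g(b_i)\big)$ whenever $a_i+b_i\le1$ for all $i$.*

*(d) There is a strictly convex $C^1$ function $\psi$ on $(0,1)$ such that, for every $L$, the rule is a Bregman rule for $\Psi(p)=\sum_j\psi(p_j)$.*

*One can take $\psi'=g$, and $g$ is unique up to a positive factor and an additive constant.*

**Proof** If (c) holds, let $\psi'=g$. Then $\sum_iH_\Psi(e_j\parallel\theta_i)$ equals $-\sum_ig(\theta_{ij})$ plus a term that does not depend on $j$. This gives (d). Lemma 1 shows that (d) implies (a), and (a) clearly implies (b).

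Assume (b), and take $\nu$ from Lemma 5. Let $\Gamma(p)$ be the $\nu$-length of the segment between $p$ and the midpoint of its line. We take it positive above the midpoint, negative below it, and zero at it. On each line $\Gamma$ is continuous and strictly increasing.

*Every tie satisfies $\sum_i\Gamma(p_i)=0$.* We use induction on the number of entries that are not midpoints. A tuple of midpoints is a tie, and its sum is zero. By monotonicity, any other tie has an entry above its midpoint and an entry below its midpoint. Call these entries $p_1,p_2$ and their midpoints $o_1,o_2$, and hold the other entries fixed. Then

$$\Phi(o_1,p_2)<0<\Phi(p_1,o_2).$$

If $\Phi(o_1,o_2)\ge0$, there is a tie $(o_1,q)$ with $p_2<q\le o_2$. Otherwise there is a tie $(q,o_2)$ with $o_1<q<p_1$. In either case the two entries have moved in opposite directions across matched segments, so the sum of $\Gamma$ is unchanged. The new tie has more midpoints, which completes the induction.

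*The margin has the same sign as $\sum_i\Gamma(p_i)$.* Suppose the margin is positive. Move all entries that are above their midpoints continuously down to them. At the end the margin is at most zero, so we meet a tie on the way. The sum has strictly decreased to zero at that tie, so it was positive at the start. The negative case is symmetric.

*The function $\Gamma$ is a difference.* The tie $(p,\bar p,o,\dots,o)$ gives $\Gamma(x,y)=-\Gamma(y,x)$. If $x,y,z$ have pairwise sums below 1, then $((x,y),(y,z),(z,x),o,\dots,o)$ is a tie by the symmetry of $A$. Hence

$$\Gamma(x,y)+\Gamma(y,z)+\Gamma(z,x)=0. \tag{10}$$

Define $g(x)=\Gamma(x,z)-\Gamma(\frac12,z)$ for any $z<\min(1-x,\frac12)$. By (10), this does not depend on $z$, and $\Gamma(x,y)=g(x)-g(y)$. So the sign condition in (c) holds whenever all $a_i+b_i<1$.

If $x>y$ and $z$ is small, the tuple $((x,z),(z,y),o,\dots,o)$ has positive margin. Thus $g(x)>g(y)$. It follows that $g(x+\delta)-g(x-\delta)$ is at most the $\nu$-length of the segment from $(x-\delta,z+\delta)$ to $(x+\delta,z-\delta)$. This tends to zero with $\delta$, so $g$ is continuous.

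Now allow $a_i+b_i=1$. If either difference in (c) is positive, it stays positive when $a$ is multiplied by a number slightly below 1. Both differences are then positive for the scaled tuple, and by monotonicity both are positive for $a$. Exchanging $a$ and $b$ completes the proof of (c).

*Uniqueness.* Suppose $\tau\circ g$ also satisfies (c). Let $x$ range over a compact interval in $(0,1)$, and fix a small $z$. For small $\delta>0$, define $x'$ and $z'$ by $g(x')=g(x)+\delta$ and $g(z')=g(z)+\delta$. Then $((x',z'),(z,x),o,\dots,o)$ is a tie, so $\tau(g(x)+\delta)-\tau(g(x))$ does not depend on $x$. Hence the continuous function $\tau$ is locally midpoint-affine, and so it is affine. ∎

The equivalence also holds if only data sets with two labels are considered. Condition (c) is then restricted to $a_i+b_i=1$, and (d) to $L=2$. To prove this, replace $\Omega$ by the single line $a+b=1$ and take $L=2$ in Lemma 3. The argument is unchanged up to the antisymmetry of $\Gamma$, and we then put $g(a)=\frac12\Gamma(a,1-a)$.

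### 3.3 Specific Yarowsky Algorithms

Condition (c) holds for all power means with finite exponent, for log-sum-exp, and for the noisy-or $1-\prod_i(1-a_i)$. These rules always terminate.

Theorem 6 also gives a simple test for cycling. On $(0,\frac12)^m$, condition (c) forces the level curves of $A$ in the variables $(a_1,a_2)$ to be independent of $a_3,\dots,a_m$. So where $A$ is $C^1$ with positive partial derivatives, the ratio $\partial_1A/\partial_2A$ cannot depend on $a_3$. The following rules fail this test, and so each has a 2-cycle.

- The combination $\sum_ia_i+\lambda\prod_ia_i$ of DL-1 and DL-2, for any $\lambda>0$. The ratio is $(1+\lambda a_2R)/(1+\lambda a_1R)$, where $R=a_3\cdots a_m$.
- The combination $\sum_ia_i+\lambda\max_ia_i$, for any $\lambda>0$. The ratio is $1+\lambda$ when $a_1$ is largest, and $1$ when $a_3$ is largest.
- The softmax-weighted mean $\sum_ia_ie^{\beta a_i}/\sum_ie^{\beta a_i}$, for $0<\beta\le1$. Here $\partial_iA$ is proportional to $e^{\beta a_i}(1+\beta(a_i-A))>0$, so the ratio depends on $a_3$ through $A$ when $a_1\ne a_2$.

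The pure maximum, which is used in Yarowsky's decision list, is not strictly increasing and lies outside Theorem 6. Up to scaling, it is a limit both of power means and of the second family above.

## 4 Extensions to Rules That Couple the Labels

Some rules are not of the form (4), for example a rule that weights each feature by the confidence of its whole distribution. In this section we fix $L\ge2$ and $m\ge4$, and allow each score to depend on the entire profile. We call a $C^1$ rule *regular* if it satisfies three conditions.

**(R1)** Moving mass toward a label breaks ties in its favor. That is, if $j\ne k$ are winners and $l\ne j$, then the derivative of $s_j-s_k$ in any one argument, in the direction $e_{jl}$, is positive.

**(R2)** Ties are nondegenerate. That is, if the winners are $j_0,\dots,j_r$, then the differentials of $s_{j_1}-s_{j_0},\dots,s_{j_r}-s_{j_0}$ are linearly independent.

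**(R3)** No single feature rules out a tie. That is, for every $p\in\Delta$ and $j\ne k$, some profile containing $p$ has exactly the winners $j$ and $k$.

We show that a regular rule which always terminates is a Bregman rule, now for a function $\Psi$ that need not be a sum over labels.

From here on, a *tie* $x$ is a profile with exactly two winners $j<k$, and we put $u_x=e_{jk}$. A *port* $a$ is a tie $x$ together with one of its positions. Its *point* is the entry in that position. We put $u_a=u_x$, and let $w_a$ be the differential of $s_j-s_k$ in that position. This is a linear form on $E=\{v\in\mathbb R^L:\sum_lv_l=0\}$. For two ports at the same point, define

$$\langle a,b\rangle=w_a(u_b).$$

It measures how a change of label at $b$ affects the margin at $a$ through a shared feature. By (R1), $\langle a,a\rangle>0$.

### 4.1 Analysis of Regular Rules

A *network* consists of finitely many features $f$, with points $p_f\in\Delta$, and a finite list of ties. At most two ports of each tie are attached to features. These features are distinct, and a port attached to $f$ has point $p_f$. The *matrix* $G$ of the network is indexed by the ties. Its entry $G_{xx'}$ is the sum of $\langle a,b\rangle$ over the ports $a$ of $x$ and $b$ of $x'$ that are attached to a common feature.

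**Lemma 7** *If a regular rule terminates on every data set with $L$ labels, then all eigenvalues of the matrix of every network are real and nonnegative.*

**Proof** Suppose $Gv=\lambda v$ with $v\ne0$ and $\lambda\notin[0,\infty)$. Choose $c>0$ such that $\lambda+c=\rho\omega$, where $\rho>0$ and $\omega\ne1$ is a root of unity. If $\lambda<0$, any small $c$ works, and we take $v$ real. Otherwise the argument of $\lambda+c$ sweeps out an interval as $c$ varies, so such a $c$ exists with $\omega$ not real. The sequence $z(t)=\operatorname{Re}(\omega^tv)$ is periodic and not constant, and

$$(G+cI)\,z(t)=\rho\,z(t+1).$$

Attach an unused port $a$ of each tie $x$ to a new feature $f_x$ at the point of that port, and put $\gamma_x=c/\langle a,a\rangle$. For small $\eta>0$, give the old and new features the values

$$\theta_f(t)=p_f+\eta\sum_{x\ni f}z_x(t)u_x,\qquad\theta_{f_x}(t)=p_{f_x}+\eta\gamma_xz_x(t)u_x,$$

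and the sizes $1/\eta$ and $1/(\eta\gamma_x)$ respectively. With its other entries held constant, the margin $s_j-s_k$ of $x$ at time $t$ is $\eta\rho z_x(t+1)+o(\eta)$.

Let $b_0<\dots<b_R$ be the values taken by $z_x$. For each $r=1,\dots,R$, make a type from $x$ with weight $b_r-b_{r-1}$. Since $m\ge4$, one of its positions still holds a constant. Shift that constant by $O(\eta)$ along $u_x$ so that the margin becomes

$$\eta\rho\Big(z_x(t+1)-\frac{b_{r-1}+b_r}{2}\Big)+o(\eta).$$

For small $\eta$, this type has label $j$ at time $t$ if $z_x(t)\ge b_r$, and label $k$ otherwise. So (D1) holds. The weighted label counts of the types made from $x$ add up to $z_x(t)u_x$ plus a constant vector, which gives (D2). The sizes tend to infinity as $\eta\to0$ while the weights stay fixed, which gives (D3).

For (D4), use (R3) to choose a tie that contains the point of the feature and has the desired label among its winners. By (R1), a small change in another entry makes that label the unique winner, and this persists for small $\eta$. Lemma 2 now contradicts termination. ∎

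A *link* is an ordered pair of ports at the same point. A *closed chain* is a cyclic sequence of links $(a_1,b_1),\dots,(a_r,b_r)$ in which $b_n$ and $a_{n+1}$ belong to the same tie. The following identity has the form of Kolmogorov's criterion for reversible Markov chains.

**Lemma 8** *Under the hypothesis of Lemma 7, every closed chain satisfies*

$$\prod_{n=1}^r\langle a_n,b_n\rangle=\prod_{n=1}^r\langle b_n,a_n\rangle. \tag{11}$$

**Proof** If $b_n=a_{n+1}$, insert a link $(a,a)$, where $a$ is another port of that tie. This multiplies both sides by a positive number. So we may assume that $b_n\ne a_{n+1}$ for all $n$.

Go around the chain three times, and form a ring network with $3r$ ties and one feature for each link. Its matrix is cyclic tridiagonal with period $r$, and has $G_{n,n+1}=\langle a_n,b_n\rangle$ and $G_{n+1,n}=\langle b_n,a_n\rangle$. It preserves the space of vectors with $v_{n+r}=\chi v_n$, where $\chi=e^{2\pi i/3}$.

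The trace of $G^r$ on this space is a sum over walks of $r$ steps with displacement $0$, $r$ or $-r$. It therefore equals a real number plus $r(\chi P+\bar\chi P')$, where $P$ and $P'$ are the two sides of (11). By Lemma 7 the trace is real, so $P=P'$. ∎

**Theorem 9** *Let $L\ge2$ and $m\ge4$. With a regular rule, Algorithm 1 terminates on every data set with $L$ labels if and only if the rule is a Bregman rule for some convex $C^2$ function $\Psi$ on $\Delta$.*

**Proof** See Appendix A.

### 4.2 Confidence-Weighted Rules

Let $L\ge3$, and consider

$$s=\sum_i\kappa(\theta_i)\,\theta_i,\qquad\kappa(p)=1+\beta\sum_jp_j^d,$$

where $d\in\{2,3\}$ and $\beta>0$ is small. The rule is uniformly $C^1$-close to the sum rule, which gives (R1) and (R2). For (R3), move the other $m-1\ge3$ entries together from near $e_j$ to near $e_k$. When $s_j$ and $s_k$ cross, they are at least about $3/2$, while all other scores are at most about $1$.

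For $d=2$, the map $\kappa(p)p$ is the gradient of the convex function $\frac12\|p\|^2+\frac\beta4\|p\|^4$. So the algorithm always terminates.

For $d=3$ it can cycle. Take $p$ with $p_1,p_2,p_3$ distinct, and choose ports at $p$ for the pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Put $R(v,v')=\kappa(p)\,v\cdot v'+(p\cdot v)(\nabla\kappa(p)\cdot v')$. Identity (11) would give

$$R(e_{12},e_{23})R(e_{23},e_{31})R(e_{31},e_{12})=R(e_{23},e_{12})R(e_{31},e_{23})R(e_{12},e_{31}).$$

All six factors are close to $-1$. Each factor on the left differs from the corresponding factor on the right by the same nonzero number, $3\beta(p_1-p_2)(p_2-p_3)(p_3-p_1)$. So the identity fails.

## 5 Conclusion

We proved that, for continuous strictly monotone label-wise rules and for regular smooth rules, the modified Yarowsky algorithm terminates on all data sets exactly when it is alternating minimization of a Bregman cross-entropy. Within these classes, the framework proposed in (Haffari and Sarkar 2007) accounts for every convergent algorithm. The results are worst-case statements: our counterexamples may be large and use many seeds, and they do not show how often cycles occur on natural data.

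## Appendix A. The Objective Function of a Regular Rule

**Lemma 10** *Under the hypothesis of Lemma 7, there are a positive function $c$ on ties and a convex $C^2$ function $\Psi$ on $\Delta$, with Hessian $Q$, such that every port $a$ of a tie $x$ at a point $p$ satisfies*

$$c(x)\,w_a=Q_p(u_a,\cdot\,). \tag{12}$$

**Proof** *Construction of $c$.* Consider a link $(a,b)$ whose ties share a winner. By (R1), the numbers $\langle a,b\rangle$ and $\langle b,a\rangle$ are nonzero and have the same sign. Such links make the ties into a graph. By Lemma 8, the product of the ratios $\langle a,b\rangle/\langle b,a\rangle$ along any closed walk is 1. Multiplying ratios from a base vertex in each component therefore defines $c>0$ with

$$c_a\langle a,b\rangle=c_b\langle b,a\rangle \tag{13}$$

on these links. Here $c_a$ is the value of $c$ at the tie of $a$.

If the ties of a link $(a,b)$ have disjoint winners, use (R3) to choose a port $a'$ at the same point that shares a winner with each. Applying (11) to the chain $(a,b),(b,a'),(a',a)$ shows that (13) holds for $(a,b)$ too.

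*Construction of $Q$.* By (R3), the vectors $u_a$ of the ports at $p$ span $E$. If $\sum_a\alpha_au_a=0$, then (13) shows that $\sum_a\alpha_ac_aw_a$ vanishes on every $u_b$, and so is zero. Thus (12) defines a bilinear form $Q_p$ on $E$, and it is symmetric by (13).

Take a network with one feature at $p$, attached to ports whose vectors form a basis of $E$. Its matrix has entries $c_a^{-1}Q_p(u_a,u_b)$. It is similar to the symmetric matrix with entries $(c_ac_b)^{-1/2}Q_p(u_a,u_b)$. By Lemma 7, $Q_p$ is positive semidefinite.

*Continuity.* Let $B_{jk}$ be the set of ties with winners $j<k$, and put $u=e_{jk}$. By (R1) and the implicit function theorem, a small change in a tie can be compensated by moving any chosen entry along $u$. The required amount is a $C^1$ function of the change.

If $x'\to x$ in $B_{jk}$, there are thus ties $x''\to x$ that agree with $x$ in position 1 and with $x'$ in position 2. Applying (13) at these two positions gives $c(x'')\to c(x)$ and $c(x')/c(x'')\to1$. So $c$ is continuous on $B_{jk}$. Every $p$ is an entry of a tie in $B_{jk}$, and nearby points are entries of nearby ties. Hence $Q_p(u,\cdot)$ is continuous in $p$ by (12).

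*Integrability.* Let $\alpha_p=Q_p(u,\cdot)$, a continuous one-form on $\Delta$. Near a tie $x\in B_{jk}$, choose the $C^1$ function $\tau$ so that $(p,x_2+\tau(p)u,x_3,\dots,x_m)\in B_{jk}$ for $p$ near $x_1$. Differentiating this relation and using (12) gives

$$\alpha_p=-\alpha_{x_2+\tau(p)u}(u)\,d\tau=-d\int_0^{\tau(p)}\alpha_{x_2+tu}(u)\,dt.$$

By (R3), $x_1$ can be any point. So $\alpha$ is locally exact, and hence exact on the convex set $\Delta$. The vectors $e_{jk}$ span $E$, so $Q$ is the derivative of a $C^1$ map from $\Delta$ to the dual of $E$. Since $Q$ is symmetric, that map is the gradient of a $C^2$ function $\Psi$. Since $Q$ is positive semidefinite, $\Psi$ is convex. ∎

**Proof of Theorem 9** A Bregman rule terminates by Lemma 1. Conversely, assume termination, take $\Psi$ from Lemma 10, and put

$$Z_j(\theta)=-\sum_iH_\Psi(e_j\parallel\theta_i),\qquad\text{so that}\qquad Z_j-Z_k=\sum_i\nabla\Psi(\theta_i)\cdot e_{jk}.$$

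By (12), at each point of $B_{jk}$ the differential of $Z_j-Z_k$ is a multiple of that of $s_j-s_k$. So $Z_j-Z_k$ is constant along $C^1$ paths in $B_{jk}$. We turn this local fact into a global one, in the manner of (Archer and Kleinberg 2014). Let $W_j$ be the set of profiles where $j$ wins.

*Gluing.* Fix a profile $\theta^*$. By (R2), the differences between one of its winning scores and the others can be extended to $C^1$ coordinates centered at $\theta^*$. Take a coordinate ball $D$ so small that no other label wins in it. For winners $j,k$ of $\theta^*$, the set $B_{jk}\cap D$ is convex in these coordinates. It is dense in $W_j\cap W_k\cap D$, which contains $\theta^*$. So $Z_j-Z_k$ equals its value at $\theta^*$ throughout that set. Therefore

$$M_D(\theta)=Z_j(\theta)-Z_j(\theta^*),\qquad j\text{ any winner of }\theta,$$

is a well-defined continuous function on $D$.

Where two such functions are both defined, their difference is continuous and takes finitely many values, so it is locally constant. Since $\Delta^m$ is simply connected, there is a continuous function $M$ on $\Delta^m$ that differs from each $M_D$ by a constant. In particular, $M-Z_j$ is locally constant on $W_j$.

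*Each $W_k$ is connected.* Call a straight path of profiles *$k$-increasing* if, in every entry, all coordinates other than $k$ strictly decrease. In each entry, its velocity is a positive combination of the vectors $e_{kl}$. The set of times at which $k$ wins is closed, and by (R1) each such time is followed by an interval of such times. So once $k$ wins on the path, it continues to win.

Any two profiles have $k$-increasing paths to a common profile near $(e_k,\dots,e_k)$. The set $W_k$ is nonempty by (R3). Hence it is connected, and every profile has a $k$-increasing path into it.

Thus $M-Z_k$ is constant on $W_k$. Adding a linear function $\beta\cdot p$ to $\Psi$ adds $m\beta_k$ to $Z_k$ and leaves $Q$ unchanged. So we may assume that $M=Z_k$ on $W_k$ for every $k$.

*Losing labels have smaller values.* Suppose $k$ does not win at $\theta$. Follow a $k$-increasing path from $\theta$ until it first meets $W_k$. By (12), (R1) and (R3), we have $Q_p(e_{kj},e_{kl})>0$ for all $p$ and all $j,l\ne k$. So each $Z_j-Z_k$ with $j\ne k$ strictly decreases along the path.

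Before the endpoint, $M-Z_k$ is a continuous selection from these finitely many strictly decreasing functions, so it also strictly decreases. It is zero at the endpoint, and therefore $Z_k(\theta)<M(\theta)$.

The winners are thus exactly the labels that maximize $Z_j$, which says that the rule is a Bregman rule for $\Psi$. ∎
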